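# A Short Proof of the Quadratic Sampling Guarantee for Compressive OFDM Channel Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*— A sparse multipath channel can be estimated from a few samples of its convolution with a random pilot. Meng, Yin, Li, Nguyen, and Han showed that an $M\times N$ subsampled Gaussian circulant matrix, with any fixed set of rows, has the restricted isometry property (RIP) of order $S<N$ once $M$ is a large enough multiple of $S^2\log(N/S)$. Their failure probability is exponentially small in $M/S$. We give a short, self-contained proof of this theorem with explicit constants: for $0<\delta<1$, if $M\ge 32\delta^{-2}S^2\log(N/S)$, then the RIP constant is below $\delta$ except with probability at most $e^{-\delta^2M/(16S)}$. The proof treats a signed row sum of the Gram matrix as a single quadratic form in the pilot. It needs one Chernoff bound and one union bound, and it uses no covering argument and no quoted concentration inequality.**

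## I. Introduction

A wireless channel with few propagation paths has a sparse impulse response. Compressive sensing (CS) therefore suggests that an orthogonal frequency division multiplexing (OFDM) receiver can estimate the channel while sampling more slowly than the transmitter. The measurement matrix consists of some rows of a circulant matrix, and the usual way to guarantee recovery is to verify its restricted isometry property (RIP). The difficulty is that the entries of this matrix are dependent.

Meng et al. [1, Theorem 2] proved the RIP for Gaussian pilots and any fixed set of $M$ sampling times. For a channel with $N$ taps, $S$ of them nonzero, their theorem requires $M\ge c_1S^2\log(N/S)$ and fails with probability at most $e^{-c_2M/S}$. The constants depend only on the prescribed RIP constant.

Two elementary approaches are known at this sampling rate. The first bounds each entry of the Gram matrix and applies Gershgorin's theorem [2], [3]. Its failure probability is weaker, with exponent $M/S^2$ in [2]. The second proves two-sided concentration for a fixed sparse vector, covers the sparse unit vectors by a net, and passes from the net to all vectors [1], [4], [5]. This gives the exponent $M/S$, and it is the simplest previous proof of the full theorem that we know.

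We show that Gershgorin's theorem alone gives the full result if each row is estimated as a whole. An absolute row sum is a maximum of signed row sums. For a circulant matrix, each signed row sum is a centered quadratic form in the pilot, whose coefficient matrix is controlled by counting its entries. The net is then unnecessary, and so are a lower-tail estimate and a separate treatment of the diagonal. The ingredients are standard and are credited in Section III-F. Our contribution is the resulting short proof.

Section II fixes the model. Section III contains the proof, which is complete in Section III-C, followed by complements and a comparison with earlier work. Section IV concludes.

## II. OFDM System Model

Time and frequency indices lie in $\mathbb Z_N$, and logarithms are natural. The pilot $\mathbf X\in\mathbb C^N$ is transmitted as $x=F^{-1}\mathbf X$, where $F$ is the unitary discrete Fourier transform. After the cyclic prefix is removed, a channel $h\in\mathbb C^N$ acts by circular convolution. The receiver keeps the samples in an arbitrary fixed set $\Omega\subseteq\mathbb Z_N$ of size $M\geq 1$. After normalization it observes $y=Ah+\xi$, where $\xi$ is noise and

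$$
A_{mt}=M^{-1/2}\,x_{m-t},\qquad m\in\Omega,\quad t\in\mathbb Z_N. \tag{1}
$$

Up to a relabeling of the entries of $x$, this is the matrix in [1, Eq. (6)].

## III. Compressive Sensing with Random Pilots

### A. CS Background

The RIP constant $\delta_S$ is the smallest number such that

$$
(1-\delta_S)\|h\|_2^2\le\|Ah\|_2^2\le(1+\delta_S)\|h\|_2^2
$$

for every $h\in\mathbb C^N$ with at most $S$ nonzero entries. Put $H:=A^*A-I$, so that

$$
H_{st}=\frac1M\sum_{m\in\Omega}\overline{x_{m-s}}\,x_{m-t}-I_{st}. \tag{2}
$$

Then $\delta_S$ is the largest modulus of an eigenvalue of an $S\times S$ principal submatrix of $H$.

We use the simplest form of Gershgorin's theorem: *no eigenvalue of a square matrix exceeds its largest absolute row sum in modulus.* This follows by reading the eigenvalue equation at a coordinate where the eigenvector has largest modulus.

### B. Two Types of Pilots

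Following [1], we distinguish two designs.

- **Type (i):** the $\mathbf X_k$ are independent standard complex Gaussians, normalized by $\mathbb E|\mathbf X_k|^2=1$. Since $F$ is unitary, $x$ has the same law as $\mathbf X$.
- **Type (ii):** all $N$ entries $\mathbf X_k$ are independent and uniform on the unit circle, as in the random-phase design of [6].

The theorem of [1] concerns type (i), which we assume unless stated otherwise.

### C. RIP of Random Convolution

The proof has two parts. We first bound the upper tail of one signed row sum of $H$. We then take a union bound over rows, supports, and signs. The only Gaussian computation is the following classical one.

*Lemma 1:* If $Q\in\mathbb C^{N\times N}$ is Hermitian and its absolute row sums are at most $1/2$, then

$$
\mathbb E\exp(x^*Qx-\operatorname{tr}Q)\le\exp(\|Q\|_F^2).
$$

*Proof:* The eigenvalues $q_j$ of $Q$ satisfy $|q_j|\le1/2$ by Gershgorin's theorem. The law of $x$ is unitarily invariant, so we may assume that $Q$ is diagonal. The $|x_j|^2$ are independent exponential variables of mean 1. Hence the expectation equals

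$$
\prod_j\frac{e^{-q_j}}{1-q_j}=\exp\Big(\sum_j\sum_{k\ge2}\frac{q_j^k}{k}\Big)\le\exp\Big(\sum_jq_j^2\Big).\qquad\blacksquare
$$

*1) A Tail Bound for One Signed Row Sum:* Fix $0<\delta<1$, a set $T\subseteq\mathbb Z_N$ of size $S$, an index $s\in T$, and signs $\varepsilon_t\in\{\pm1\pm\mathrm i\}$ for $t\in T$. Define

$$
Z=Z(T,s,\varepsilon):=\operatorname{Re}\sum_{t\in T}\varepsilon_tH_{st}. \tag{3}
$$

**Step 1.** Let $R$ be the $N\times N$ matrix with

$$
R_{m-s,\;m-t}=\varepsilon_t,\qquad m\in\Omega,\quad t\in T,
$$

and zeros elsewhere. These $MS$ positions are distinct, because the row index determines $m$ and the column index then determines $t$. The diagonal positions are those with $t=s$, so $\operatorname{tr}R=M\varepsilon_s$. With $Q:=(R+R^*)/2$, equation (2) gives

$$
MZ=\operatorname{Re}(x^*Rx-\operatorname{tr}R)=x^*Qx-\operatorname{tr}Q.
$$

**Step 2.** Each $t\in T$ contributes at most one entry to any row or column of $R$, and each nonzero entry has modulus $\sqrt2$. So the absolute row sums of $Q$ are at most $\sqrt2\,S$, and

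$$
\|Q\|_F^2\le\|R\|_F^2=2MS.
$$

**Step 3.** For $0\le\lambda\le1/(4S)$, Lemma 1 applies to $\lambda Q$ and gives

$$
\mathbb E\,e^{\lambda MZ}\le e^{2\lambda^2MS}. \tag{4}
$$

By Markov's inequality, $\mathbb P(Z\ge\delta)\le e^{-\lambda\delta M+2\lambda^2MS}$. Taking $\lambda=\delta/(4S)$ proves the following.

*Theorem 1:* For type-(i) pilots and $0<\delta<1$, every signed row sum (3) satisfies

$$
\mathbb P(Z\ge\delta)\le e^{-\delta^2M/(8S)}.
$$

*2) From Row Sums to RIP:* Every complex number $w$ satisfies

$$
|w|\le|\operatorname{Re}w|+|\operatorname{Im}w|=\max_{\varepsilon\in\{\pm1\pm\mathrm i\}}\operatorname{Re}(\varepsilon w).
$$

Gershgorin's theorem therefore gives

$$
\delta_S\le\max_{|T|=S}\,\max_{s\in T}\sum_{t\in T}|H_{st}|\le\max_{T,s,\varepsilon}Z(T,s,\varepsilon). \tag{5}
$$

There are $S\,4^S\binom NS\le(8eN/S)^S$ triples $(T,s,\varepsilon)$. By Theorem 1 and the union bound,

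$$
\mathbb P(\delta_S\ge\delta)\le(8eN/S)^S\,e^{-\delta^2M/(8S)}. \tag{6}
$$

It remains to absorb the first factor. Suppose that $1\le S<N$ and $M\ge32\delta^{-2}S^2\log(N/S)$. Since $S\log(N/S)\ge S\log(1+1/S)\ge\log2$, we have $N/S\ge M/S\ge32\log2>8e$. Hence

$$
(8eN/S)^S\le(N/S)^{2S}\le e^{\delta^2M/(16S)}.
$$

Substituting this into (6) completes the proof of the main theorem.

*Theorem 2 ([1, Theorem 2], with explicit constants):* Let $A$ be given by (1), with type-(i) pilots and any fixed $\Omega\subseteq\mathbb Z_N$ of size $M$. Let $1\le S<N$ and $0<\delta<1$. If

$$
M\ge32\,\delta^{-2}S^2\log(N/S),
$$

then $\delta_S<\delta$ with probability at least $1-e^{-\delta^2M/(16S)}$.

Channel recovery now follows from a standard result [7, Theorem 6.12]. It states that if $\delta_{2S}<4/\sqrt{41}$ and $\|\xi\|_2\le\eta$, then for every $h\in\mathbb C^N$, any minimizer $\hat h$ of $\|g\|_1$ subject to $\|Ag-y\|_2\le\eta$ obeys

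$$
\|\hat h-h\|_2\le C_1S^{-1/2}\min_{\|g\|_0\le S}\|h-g\|_1+C_2\eta,
$$

where $C_1$ and $C_2$ depend only on $\delta_{2S}$. Apply Theorem 2 with order $2S<N$ and $\delta=1/2$. If $M\ge512S^2\log(N/(2S))$, the recovery bound holds for all channels simultaneously with probability at least $1-e^{-M/(128S)}$.

### D. Other Pilots and Sharpness

The three observations below are not needed for Theorem 2.

*1) Real Gaussian Pilots:* Theorem 2 holds unchanged when the $x_j$ are independent real $\mathcal N(0,1)$ variables. Now $H$ is real, so signs $\varepsilon_t=\pm1$ suffice in (5), and the two bounds in Step 2 become $S$ and $MS$. For $|q|\le1/4$,

$$
\mathbb E\,e^{q(x_j^2-1)}=\Big(\frac{e^{-2q}}{1-2q}\Big)^{1/2}\le e^{2q^2}.
$$

Orthogonal diagonalization of $Q$ then gives (4), and the rest of the proof is the same.

*2) Pilots with Random Phases:* Write a type-(i) pilot as $\mathbf X_k=r_k\theta_k$ with $r_k=|\mathbf X_k|$. Then $\theta$ is a type-(ii) pilot independent of $r$. The $r_k$ are independent, with $\mathbb Er_k^2=1$ and $(\mathbb Er_k)^2=\pi/4$. With $\omega=e^{2\pi\mathrm i/N}$, equation (2) becomes

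$$
H_{st}(\mathbf X)=\frac1N\sum_k(|\mathbf X_k|^2-1)\,\omega^{k(s-t)}+\frac1{MN}\sum_{k\ne l}\overline{\mathbf X_k}\,\mathbf X_l\sum_{m\in\Omega}\omega^{l(m-t)-k(m-s)}.
$$

The first sum vanishes for the pilot $\theta$, and it has conditional mean zero for the pilot $\mathbf X$. Thus $\mathbb E[H(\mathbf X)\mid\theta]=\frac\pi4H(\theta)$. By Jensen's inequality, (4) holds with $\frac\pi4Z(\theta)$ in place of $Z$. Repeating the remaining steps gives the following.

*Corollary 1:* Let the pilots be of type (ii), let $\Omega$ be any fixed set of size $M$, and let $1\le S<N$ and $0<\delta<1$. Put $\delta'=\pi\delta/4$. If $M\ge32(\delta')^{-2}S^2\log(N/S)$, then $\delta_S<\delta$ with probability at least $1-e^{-(\delta')^2M/(16S)}$.

*3) The Exponent $M/S$:* For type-(i) pilots, the order of the exponent cannot be improved uniformly in $\Omega$. Suppose that $S$ divides $M$ and $M$ divides $N$. Let $T\subseteq\Omega$ be the subgroups of $\mathbb Z_N$ of orders $S$ and $M$, so that $\Omega$ is uniform downsampling.

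For $h=S^{-1/2}\mathbf 1_T$, the vector $\sqrt M\,Ah$ is constant on each coset of $T$ in $\Omega$. Its values on these $M/S$ cosets are independent standard complex Gaussians. So $\|Ah\|_2^2$ is the average of $M/S$ independent exponential variables of mean 1. All of them exceed 2 with probability $e^{-2M/S}$, which gives $\mathbb P(\delta_S\ge1)\ge e^{-2M/S}$.

### E. Intuitive Explanations

An entry of $H$ typically has size $M^{-1/2}$. The entrywise argument requires every entry to be below $\delta/S$, and a single entry violates this with probability roughly $e^{-c\delta^2M/S^2}$. But one such entry does not spoil a row.

The entries of a row are uncorrelated, because different delays $t$ fill disjoint positions of $R$. A signed row sum therefore has variance of order $S/M$, which is the source of the exponent $M/S$. Fixing the signs costs only a factor $4^S$, which is small compared with the number of supports.

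The same picture shows the limit of the method. An absolute row sum typically has size $S/\sqrt M$, so (5) is useful only when $M$ is at least of order $S^2$.

### F. Relationship to Existing Proofs

The table compares our argument with that of [1].

| Task | Proof in [1] | Present proof |
|---|---|---|
| Reduction to finitely many events | Net of the sphere, volume bound, and approximation argument, from [5] | Inequality (5) |
| Estimate for one event | Upper and lower chi-square tails, quoted from [8] | One upper tail, from Lemma 1 |
| Input from the circulant structure | Norm bounds for a convolution matrix | Counting the entries of $R$ |

Both proofs diagonalize a Gaussian quadratic form. That computation, our Lemma 1, is the familiar Gaussian case of the Hanson–Wright argument [9], and versions of it appear in [4] and [8].

Gershgorin's theorem was applied to random Toeplitz matrices by Haupt, Bajwa, Raz, and Nowak [2]. They treat diagonal and off-diagonal entries separately, and they split dependent sums into groups of independent terms. Rauhut [3] writes a single Gram entry as a quadratic form in a Bernoulli pilot. Step 1 does the same for a whole signed row.

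Apart from the diagonal term, the row sums in (5) are Tropp's cumulative coherence [10]. Chen, Li, Tian, and Zhu [11, Sec. 4.1] study these row sums under the name $\ell_\infty$-RIP. For matrices with independent entries, they bound them by a union bound over supports, rows, and signs, with the diagonal handled separately. This is the closest precedent we know for our reduction. Steps 1 and 2 are what make it work for the dependent entries of (1). The conditioning used for Corollary 1 is the usual comparison between Gaussian variables and their phases.

For large $S$, deeper methods need fewer samples. Rauhut, Romberg, and Tropp [12] lowered the power of $S$ to $3/2$, up to logarithms. Krahmer, Mendelson, and Rauhut [13] showed that on the order of $\delta^{-2}S\log^2S\log^2N$ samples suffice. Both results rely on chaining, and we do not recover them.

## IV. Conclusions

We have proved the RIP theorem of Meng et al. with its full sampling rate $S^2\log(N/S)$, its failure exponent $M/S$, and an arbitrary fixed sampling set. The proof uses only Gershgorin's theorem, the moment generating function of an exponential variable, and a count of matrix entries. With a change of constants, it also covers pilots with independent uniform phases on all subcarriers.

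## References

[1] J. Meng, W. Yin, Y. Li, N. T. Nguyen, and Z. Han, "Compressive sensing based high-resolution channel estimation for OFDM system," *IEEE J. Sel. Topics Signal Process.*, vol. 6, no. 1, 2012.

[2] J. Haupt, W. U. Bajwa, G. Raz, and R. Nowak, "Toeplitz compressed sensing matrices with applications to sparse channel estimation," *IEEE Trans. Inf. Theory*, vol. 56, no. 11, pp. 5862–5875, 2010.

[3] H. Rauhut, "Circulant and Toeplitz matrices in compressed sensing," arXiv:0902.4394, 2009.

[4] B. M. Sanandaji, T. L. Vincent, and M. B. Wakin, "Concentration of measure inequalities for Toeplitz matrices with applications," arXiv:1112.1968, 2011.

[5] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, no. 3, pp. 253–263, 2008.

[6] J. Romberg, "Compressive sensing by random convolution," *SIAM J. Imaging Sci.*, vol. 2, no. 4, pp. 1098–1128, 2009.

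[7] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[8] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, vol. 28, no. 5, pp. 1302–1338, 2000.

[9] D. L. Hanson and F. T. Wright, "A bound on tail probabilities for quadratic forms in independent random variables," *Ann. Math. Statist.*, vol. 42, no. 3, pp. 1079–1083, 1971.

[10] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inf. Theory*, vol. 50, no. 10, pp. 2231–2242, 2004.

[11] Z. Chen, J. Li, K. Tian, and Y. Zhu, "Separating oblivious and adaptive models of variable selection," arXiv:2602.16568, 2026.

[12] H. Rauhut, J. Romberg, and J. A. Tropp, "Restricted isometries for partial random circulant matrices," arXiv:1010.1847, 2010.

[13] F. Krahmer, S. Mendelson, and H. Rauhut, "Suprema of chaos processes and the restricted isometry property," *Comm. Pure Appl. Math.*, vol. 67, no. 11, pp. 1877–1904, 2014.
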